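# Sound and Relatively Complete Belief Hoare Logic with Error Bounds for Sampling Programs over Tame Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief Hoare logic (BHL), due to Kawamoto, Sato and Suenaga, verifies programs that run hypothesis tests on data collected in advance. We extend it to programs that sample from unknown continuous populations inside loops, test their own knowledge, and run interfering threads. The new judgments bound the probability of a false conclusion. We prove soundness and relative completeness over *tame* signatures, which cover the usual statistical operations, provided that variables holding sampled data stay outside the knowledge modality. As in BHL, assertions quantify over integers only, but we admit these quantifiers under the modality. Without this change BHL is incomplete already for polynomial arithmetic on the reals, so its published completeness theorem needs a correction. We also prove a dichotomy for primitives of finite Borel class. If all are σ-continuous, adding predicates makes the signature tame. If some function is not, adding finitely many σ-continuous functions causes an incompleteness that no further symbols of finite class can repair.

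*Keywords:* epistemic logic, program logic, relative completeness, statistical hypothesis testing, descriptive set theory

## 1. Introduction

A statistical conclusion is only as reliable as the procedure behind it. An analyst may collect data until a test becomes significant, combine $p$-values in the wrong way, or let the outcomes decide which test is reported. Each individual test can then be computed correctly while the probability of a false conclusion far exceeds the stated level.

Kawamoto, Sato and Suenaga [13] introduced *belief Hoare logic* (BHL) to treat testing procedures as programs. Its assertions describe unknown populations and what the analyst knows about them. Their main theorem states that BHL is sound and relatively complete. The theorem covers programs that draw no samples and whose threads do not interfere, and its notion of validity says nothing about how often a conclusion is wrong. Moreover, its completeness proof encodes worlds by integers, although the data are real numbers.

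In this paper, we prove soundness and relative completeness for a larger class of programs and for judgments that bound error probabilities. We call the resulting system *quantitative belief Hoare logic* (QBHL). We also identify the property of the primitive operations on which such a theorem depends.

### 1.1. Contributions

- We prove that QBHL is sound and relatively complete over every tame signature (Theorems 1 and 2). Programs may use continuous sampling in unbounded loops, knowledge tests, and shared-variable parallelism. Sampled data may not occur under the knowledge modality $\mathbf K$, a restriction that is vacuous for the programs of [13]. Every true error bound that the assertions can state is derivable, with no loss in the bound.
- We obtain this with integer quantifiers alone. The assertion language needs no quantifiers over reals, datasets or schedulers, and no primitive for integration (Proposition 1).
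- We show that the completeness theorem of [13] fails as stated, even over polynomial arithmetic (Theorem 3). Over tame signatures it becomes true once integer quantifiers may occur under $\mathbf K$ (Corollary 1).
- For signatures of finite Borel class, we show that σ-continuity is the dividing line for relative completeness, up to the addition of auxiliary symbols (Theorem 4).

### 1.2. Relation with the Original Logic

A BHL triple is a QBHL judgment with error bound $0$ about a program without sampling. On such judgments, our rules for sequential programs are those of [13]. The invisible variables, the test counters and the axiom for tests also come from that paper.

The stronger notion of validity has statistical consequences. BHL derives a belief in a conjunction of two hypotheses at the smaller of their $p$-values. In Section 8.2 we show that this conclusion can be false with probability arbitrarily close to $1$.

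### 1.3. Related Work

*Verification of statistical programs.* The tools StatWhy [12] and Why3-py [22] are based on BHL and check that tests are used with their requirements declared. Tacet [1] accounts for error budgets in multiple testing. StatClaim [17] turns statistical claims about study designs into proof obligations, and Rubin-Delanchy and Jones [20] certify individual tests in Lean. We know of no later work that extends or corrects the completeness theorem of [13].

*Probabilistic program logics.* Real-valued assertions and their loop invariants go back to Kozen [16] and to McIver and Morgan [18]. Triples with a failure probability appear in the union bound logic [4] and in Eris [2]. Our rules follow this tradition, and our parallel rule is Ashcroft's global method [3]. The closest completeness result we know is that of Batz et al. [5], for discrete probabilistic programs with rational-valued variables. Batz et al. [6] handle continuous sampling by Riemann sums. Neither treats knowledge or a general class of primitives on continuous data.

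*Epistemic program logics.* Knowledge tests come from knowledge-based programs [10]. Belardinelli et al. [7] verify such programs by translation into first-order logic.

*Expressiveness.* We use Cook's method [9] for completeness. For incompleteness we exhibit an undefinable intermediate assertion, following Wand [25]. Tucker and Zucker [23] obtain expressiveness over abstract data types by quantifying over finite sequences of data, which BHL does not allow. Our proofs use enumeration operators [11], the classical fact that measures of arithmetical sets are arithmetical [14], and Solecki's dichotomy [21] in the form proved by Pawlikowski and Sabok [19].

### 1.4. Plan of the Paper

Section 2 defines tame signatures, and Section 3 gives an example. Sections 4–6 present the model, the programs and the assertions. Section 7 introduces QBHL and states the theorems. Section 8 applies the logic, Section 9 discusses its scope, and Section 10 concludes. The proofs are in Appendix A.

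## 2. Preliminaries

We fix a computable pairing bijection $\langle\cdot,\cdot\rangle$ on $\mathbb N$, and code rationals, finite sets and finite sequences by integers. We write $\lambda$ for the fair-coin measure on $2^{\mathbb N}$ and on its countable powers. For Borel sets we follow [15].

A *sort* is a nonempty Polish space with a numbered base $(B_i)_{i\in\mathbb N}$. We use singletons for the integers, rational intervals for the reals, cylinders for $2^{\mathbb N}$, and products of basic sets for tuples and lists. The *name* of a value $v$ is
$$\mathrm{nm}(v)=\{i\mid v\in B_i\}.$$

A *signature* is a countable collection of sorts, total Borel functions, Borel predicates and samplers that includes integer arithmetic. A *sampler* is a Borel map $g:X\times2^{\mathbb N}\to Y$. For a parameter $v$, it represents the distribution of $g(v,u)$, where the *seed* $u$ has law $\lambda$.

A predicate has *finite class* if it is $\boldsymbol\Sigma^0_n$ for some $n\in\mathbb N$. A map has finite class if it is $\boldsymbol\Sigma^0_n$-measurable for some $n\in\mathbb N$. A signature has finite class if each of its symbols does. A map is *σ-continuous* if its domain is a countable union of sets on each of which its restriction is continuous.

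Fix $Z\subseteq\mathbb N$. A relation between a value $v$ and integers is *arithmetical* if it is defined by a formula of first-order arithmetic with predicates for $Z$ and $\mathrm{nm}(v)$. An *operator* is a set $E$ of pairs $(S,j)$, where $S\subseteq\mathbb N$ is finite and $j\in\mathbb N$. It acts on sets $M\subseteq\mathbb N$ by
$$E[M]=\{j\mid (S,j)\in E\text{ for some }S\subseteq M\}.$$

**Definition 1 (Tameness).** A map $f:X\to Y$ is *tame* relative to $Z$ if:

- (T1) the relation $f(v)\in B_j$ is arithmetical;
- (T2) there are operators $E_k$ ($k\in\mathbb N$), with the relation $(S,j)\in E_k$ arithmetical, such that for each $v$ some $k$ satisfies $\mathrm{nm}(f(v))=E_k[\mathrm{nm}(v)]$.

A signature is *tame* if, for some $Z$, its functions and samplers are tame, its predicates are arithmetical, and both $Z$ and the relations $v\in B_i$ are first-order definable in it using integer quantifiers only.

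Projections are tame. Tame maps are closed under composition and pairing. For (T1), substitute or conjoin the defining formulas. For (T2), use the operators
$$M\mapsto E'_l[E_k[M]],\qquad M\mapsto\{\langle j,j'\rangle\mid j\in E_k[M],\ j'\in E'_l[M]\},$$
indexed by $\langle k,l\rangle$. Hence, over a tame signature, terms denote tame maps and atomic formulas denote arithmetical relations.

**Example 1 (Statistical operations).** Suppose that a uniformly arithmetical sequence of sets $A_k$ covers $X$, and that $f$ is computable on $A_k$, uniformly in $k$. The latter means that uniformly computably enumerable operators $E_k$ satisfy $\mathrm{nm}(f(v))=E_k[\mathrm{nm}(v)]$ on $A_k$. Then (T2) holds. So does (T1), since
$$f(v)\in B_j\iff\exists k\,(v\in A_k\wedge j\in E_k[\mathrm{nm}(v)]).$$

With default values outside the natural domains, this covers the field operations, square roots, $\exp$, $\log$, rounding, comparisons, sorting, ranks and means. It also covers the distribution and quantile functions of the normal, $t$, $\chi^2$, $F$ and binomial families. The corresponding $p$-values and samplers are therefore tame, with $Z=\emptyset$.

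## 3. Illustrating Example

**Example 2 (Optional stopping).** The effect of a drug on a patient follows $N(\mu,1)$, where $\mu$ is unknown. An analyst enrolls patients until a likelihood ratio reaches $20$, and then announces that $\mu>0$:
$$C_{\rm stop}\ \equiv\ W:=1;\ \mathtt{loop}\ W<20\ \mathtt{do}\ \bigl(y\sim N(\mu,1);\ W:=W\cdot\exp(y-\tfrac12)\bigr).$$

The sample size depends on the data and has no bound. The intended guarantee is the judgment
$$\{\mathtt{true}\}\ C_{\rm stop}\ \{\mu>0\}_{0.05}.\tag{1}$$
It says that, whatever $\mu$ is, the program stops with a false announcement with probability at most $0.05$. Neither the program nor the guarantee can be written in BHL. We derive (1) in Section 8.1.

## 4. Model

### 4.1. Variables and Possible Worlds

There are finitely many variables, each either *invisible* or *observable*. Invisible variables describe the populations. We divide the observable variables into *data variables*, which may hold sampled values, and *plain variables*. The counter $h_{y,A}$, which records how often the test $A$ has been run on the variable $y$, is plain.

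**Definition 2 (Possible worlds).** A *world* is a tuple $w=(I,\theta,s,d)$. Here $I$ is an arbitrary set of assignments to the invisible variables, $\theta\in I$ is the actual assignment, and $s$ and $d$ assign values to the plain and data variables.

The *information set* $I$ contains the assignments that the analyst considers possible. Thus $w$ is indistinguishable from each $(I,\theta',s,d)$ with $\theta'\in I$.

### 4.2. Relation with the Kripke Model of BHL

A world in [13] is a sequence of states, and two worlds are indistinguishable when their observations agree. The soundness proof there uses two properties of models, which we take as part of their definition:

1. Models are closed under the execution of commands.
2. A command maps the indistinguishability class of a world onto that of its successor.

Send such a world to its current memory together with the set $I$ of invisible memories in its class. This map preserves the truth of assertions, by induction on formulas. By the two properties, commands leave $I$ unchanged. Conversely, any $I$ is realized by taking one initial state for each $\theta\in I$ and closing under commands.

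We adopt two conventions. The counters, which [13] declares invisible but treats as known to the analyst, are observable here and may start at any value. The statement that a dataset came from a given population is read as a predicate on an invisible variable recording that population.

## 5. A Programming Language with Sampling

### 5.1. Syntax

Commands and programs are given by
$$\begin{aligned}
c&::=\mathtt{skip}\mid v:=e\mid v:=f_A(y)\mid v\sim g(\bar e),\\
C&::=c\mid C;C\mid C\parallel C\mid\mathtt{if}\ b\ \mathtt{then}\ C\ \mathtt{else}\ C\mid\mathtt{loop}\ b\ \mathtt{do}\ C.
\end{aligned}$$

In an assignment or test command all variables are observable, and if $v$ is plain then the right-hand side contains no data variable. The test command stores the $p$-value $f_A(y)$ in $v$ and increments $h_{y,A}$. In a sampling command, $v$ is a data variable, $g$ is a sampler, and the terms $\bar e$ may contain any variables.

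A guard $b$ is a Boolean condition on observable variables or, more generally, a knowledge test (Section 6.1). Parallel threads may share variables freely. In a program without sampling, every observable variable can be declared plain.

### 5.2. Semantics

A command $c$ and a seed $u$ transform $w$ into a world $c(w,u)$. Sampling assigns $g(\bar e,u)$ to $v$, and the other commands ignore $u$. We will repeatedly use the following property.

> **(P)** A command leaves $I$ and $\theta$ unchanged. The new $s$ depends only on the old $s$. The new $d$ is a Borel function of $(\theta,s,d,u)$.

We write $\checkmark$ for the terminated program, and identify $\checkmark;D$, $\checkmark\parallel D$ and $D\parallel\checkmark$ with $D$. A *transition* $D\xrightarrow{b,c}D'$ checks $b$ and executes $c$. The transitions are as follows:

- $c\xrightarrow{\mathtt{true},c}\checkmark$.
- A conditional moves to its first branch with label $(b,\mathtt{skip})$, and to its second with label $(\neg b,\mathtt{skip})$.
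- A loop $L\equiv\mathtt{loop}\ b\ \mathtt{do}\ C$ moves to $C;L$ with label $(b,\mathtt{skip})$, and to $\checkmark$ with label $(\neg b,\mathtt{skip})$.
- If $D\xrightarrow{b,c}D'$, then $D;C$, $D\parallel C$ and $C\parallel D$ move with the same label to $D';C$, $D'\parallel C$ and $C\parallel D'$, respectively.

By structural induction, the set $\mathrm{Res}(C)$ of programs reachable from $C$, including $C$ and $\checkmark$, is finite. So is the set of transitions between them.

Let $\Omega=(2^{\mathbb N})^{\mathbb N}$, and fix $C$ and an initial world $w$. A *scheduler* $\rho$ is a sequence of Borel maps $\rho_n$ from $(2^{\mathbb N})^n$ to these transitions. On $\omega\in\Omega$, step $n$ takes the transition $\rho_n(\omega_0,\dots,\omega_{n-1})$ and executes its command with seed $\omega_n$. The run ends when it reaches $\checkmark$. It is discarded if the chosen transition does not start at the current program or its guard is false. A scheduler may thus depend on the true population and on all past samples.

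Call a function $G$ from worlds to $[0,1]$ *regular* if it is Borel in $d$ for each fixed $(I,\theta,s)$. The *payoff* $Y^\rho(w,\omega)$ is the value of $G$ at the final world if the run reaches $\checkmark$, and is $0$ otherwise. For regular $G$ we define
$$V(C,G)(w)=\sup_\rho\int Y^\rho(w,\omega)\,d\lambda(\omega),\qquad V(\checkmark,G)=G.$$
The payoff is Borel in $\omega$. Indeed, by (P), $s$ is determined by the sequence of transitions, and guards have regular indicators (Section 6.2).

## 6. Assertion Language

### 6.1. Syntax and Semantics

Terms are built from the signature, the variables, and *logical variables* $i$ ranging over $\mathbb N$. *Assertions* are given by
$$\varphi::=\eta(e_1,\dots,e_n)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\forall i.\,\varphi\mid\mathbf K\varphi,$$
where $\eta$ is a predicate and **no data variable occurs under $\mathbf K$**. The modality is interpreted by
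$$(I,\theta,s,d)\models\mathbf K\varphi\iff(I,\theta',s,d)\models\varphi\text{ for all }\theta'\in I.$$

A *guard* is an assertion without free logical variables in which invisible variables occur only under $\mathbf K$. For instance, a program may select a one-tailed test when $\mathbf K(\mu\ge0)$ holds.

The language of [13] is obtained by having no data variables and forbidding quantifiers under $\mathbf K$. Its statistical beliefs have the form $\mathbf K(\varphi\vee\tau\vee\neg\varpi)$, where $\varphi$ and $\varpi$ concern the populations and $\tau$ concerns the $p$-value and the counters. Since $\tau$ is observable, this is equivalent to $\tau\vee\mathbf K(\varphi\vee\neg\varpi)$. Such beliefs therefore remain expressible when the dataset is sampled by the program.

### 6.2. Risks

Let $(q_r)_{r\in\mathbb N}$ be a computable enumeration of $\mathbb Q\cap[0,1]$.

**Definition 3 (Risks).** An assertion $\varphi(r)$ with at most one free logical variable defines the *risk*
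$$F(w)=\sup\bigl(\{0\}\cup\{q_r\mid w\models\varphi(r)\}\bigr).$$

We use the same letter for a risk and its defining assertion. Further integer parameters can be treated as plain variables that are never assigned.

A relation between worlds and integers is *definable* if an assertion defines it. A function $F$ with values in $[0,1]$ is a risk exactly when the relation $F(w)>q_r$ is definable. In particular, the pointwise inequality $F\le G$ is the validity of the assertion $\forall r\,(F>q_r\to G>q_r)$.

The indicator $[\varphi]$ of an assertion without free logical variables is a risk. So is a real term clipped to $[0,1]$. We write
$$F|b=\max(F,[\neg b]).$$

Every risk is regular. Once $(I,\theta,s)$ is fixed, each subformula $\mathbf K\chi$ depends only on its integer arguments, and the remaining atoms are Borel in $d$.

## 7. Quantitative Belief Hoare Logic

### 7.1. Hoare Triples

A *judgment* has the form $\{F\}\,C\,\{G\}$, where $F$ and $G$ are risks. It is *valid* if $V(C,G)\le F$ at every world. For assertions $\psi,\varphi$ and a risk $\varepsilon$, we write
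$$\{\psi\}\ C\ \{\varphi\}_\varepsilon\quad\text{for}\quad\{\varepsilon|\psi\}\ C\ \{[\neg\varphi]\}.$$

This is valid exactly when, from each world satisfying $\psi$ and under each scheduler, $C$ terminates in a world violating $\varphi$ with probability at most $\varepsilon$. For $\varepsilon=0$ and a program without sampling, it is partial correctness in the sense of BHL. General risks also express bounds on expectations, such as a false discovery rate.

### 7.2. Inference Rules

For a command $c$ and a regular $G$, put
$$T_cG(w)=\int G(c(w,u))\,d\lambda(u)=V(c,G)(w).$$
The following proposition is the main technical result. In particular, it turns $T_cG$ into an ordinary assertion.

**Proposition 1 (Expressiveness).** *Over a tame signature, $V(C,G)$ is a risk for every program $C$ and every risk $G$. A defining assertion can be computed from $C$, $G$ and the formulas witnessing tameness.*

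The axioms of QBHL are:

| Name | Axiom |
|---|---|
| (Skip) | $\{G\}\ \mathtt{skip}\ \{G\}$ |
| (UpdVar) | $\{G[v\mapsto e]\}\ v:=e\ \{G\}$ |
| (Hist) | $\{G[v\mapsto f_A(y),\,h_{y,A}\mapsto h_{y,A}+1]\}\ v:=f_A(y)\ \{G\}$ |
| (Sample) | $\{T_cG\}\ c\ \{G\}$ for a sampling command $c$ |

The rules are:
$$\frac{\{F\}\,C_1\,\{H\}\qquad\{H\}\,C_2\,\{G\}}{\{F\}\ C_1;C_2\ \{G\}}\ \text{(Seq)}
\qquad
\frac{F'\le F\qquad\{F'\}\,C\,\{G'\}\qquad G\le G'}{\{F\}\,C\,\{G\}}\ \text{(Conseq)}$$

$$\frac{\{F|b\}\,C_1\,\{G\}\qquad\{F|\neg b\}\,C_2\,\{G\}}{\{F\}\ \mathtt{if}\ b\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2\ \{G\}}\ \text{(If)}
\qquad
\frac{\{F|b\}\,C\,\{F\}}{\{F\}\ \mathtt{loop}\ b\ \mathtt{do}\ C\ \{F|\neg b\}}\ \text{(Loop)}$$

$$\frac{\{F_D|b\}\ c\ \{F_{D'}\}\quad\text{for each }D\xrightarrow{b,c}D'\text{ with }D\in\mathrm{Res}(C_1\parallel C_2)}{\{F_{C_1\parallel C_2}\}\ C_1\parallel C_2\ \{F_\checkmark\}}\ \text{(Interleave)}$$

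The last rule uses one risk $F_D$ for each $D\in\mathrm{Res}(C_1\parallel C_2)$ and has finitely many premises. A judgment is *derivable* if it has a finite derivation in which the inequalities used by (Conseq) are valid assertions.

### 7.3. Soundness and Relative Completeness

**Theorem 1 (Soundness).** *Over a tame signature, all judgments derivable in QBHL are valid. For programs without sampling, this holds over every signature.*

**Theorem 2 (Relative completeness).** *Over a tame signature, all valid judgments are derivable in QBHL.*

We prove these theorems in Appendices A.3 and A.4. The proof also repairs the original logic without changing its rules.

**Corollary 1.** *Over a tame signature, the rules of BHL derive every valid triple about a program in the language of [13], provided that integer quantifiers are admitted under $\mathbf K$.*

### 7.4. Remarks on the Hypotheses

Corollary 1 differs from the statement in [13] in two respects: it admits quantifiers under $\mathbf K$, and it restricts the signature. Neither condition can simply be dropped.

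**Theorem 3 (Incompleteness of the original language).** *Suppose that the signature contains $0,1,+,-,\times,<,=$ on the reals, and that no other symbol has an argument of sort real. Let $\theta$ be an invisible real variable and $x$ an observable one. There is a terminating sequential program $C$, without sampling, such that*
$$\{\mathbf K(\theta\ne x)\}\ C\ \{\mathbf K(\theta\ne x)\}$$
*is valid but has no BHL derivation whose quantifiers all lie outside $\mathbf K$.*

The theorem permits arbitrary operations on integers and datasets, including means and $p$-values. It applies in particular to the tame signature consisting of integer and real polynomial arithmetic and the inclusion of the integers in the reals.

The gap in [13] lies in the loop case of the expressiveness proof, which substitutes integers for all variables of a world. Real values cannot be represented in this way. Moreover, substituting the actual value of an invisible variable under $\mathbf K$ changes the meaning of a formula.

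**Theorem 4 (Dichotomy).** *Let $\Sigma$ be a signature of finite class.*

*(a) If all functions and samplers of $\Sigma$ are σ-continuous, then adding the predicates $v\in B_i$ and one predicate on the integers makes $\Sigma$ tame. QBHL is sound and relatively complete over the resulting signature.*

*(b) If some function of $\Sigma$ is not σ-continuous, then $\Sigma$ has an extension $\Sigma'$, by the sort $2^{\mathbb N}$ and finitely many σ-continuous functions of finite class, with the following property. Some valid triple over $\Sigma'$, involving no sampling, parallelism or $\mathbf K$, is underivable over every signature of finite class containing $\Sigma'$.*

The hypothesis of (a) is preserved when σ-continuous functions of finite class are added. So in case (a) completeness can be restored after every such addition, whereas in case (b) one such addition loses it permanently. Part (b) does not assert incompleteness over $\Sigma$ itself, whose programs may be unable to iterate the offending function. We prove Theorems 3 and 4 in Appendices A.5 and A.6.

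## 8. Reasoning About Hypothesis Testing Procedures Using QBHL

### 8.1. Optional Stopping

We derive (1) by the argument behind Ville's inequality [24]. Take the invariant
$$F=[\mu\le0]\cdot\min(1,|W|/20).$$
If $\mu\le0$ and $y\sim N(\mu,1)$, then
$$\mathbb E\min\bigl(1,|W|e^{y-1/2}/20\bigr)\le\min\bigl(1,|W|e^\mu/20\bigr)\le F.$$

Hence (UpdVar), (Sample), (Seq) and (Conseq) give the premise of (Loop). We finish with (UpdVar), (Seq) and (Conseq), using $F[W\mapsto1]\le0.05$ and $[\mu\le0]\le F|(W\ge20)$.

### 8.2. Conjunctive Alternative Hypotheses

Let $f_A(y)=2(1-\Phi(|y|))$ be the $p$-value of the two-tailed $Z$-test. Fix a rational $\alpha\in(0,1)$, let $\varphi$ be $\mu_1\ne0\wedge\mu_2\ne0$, and consider
$$C_\wedge\ \equiv\ y_1\sim N(\mu_1,1);\ y_2\sim N(\mu_2,1);\ p_1:=f_A(y_1);\ p_2:=f_A(y_2).$$

After the two tests, the derived rule (Mult-∧) of [13] gives a belief in $\varphi$ with $p$-value at most $\min(p_1,p_2)$. However, for a constant $\varepsilon$, the judgment
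$$\{\mathtt{true}\}\ C_\wedge\ \{\min(p_1,p_2)\le\alpha\to\varphi\}_\varepsilon$$
is valid only when $\varepsilon=1$. Indeed, when $\mu_2=0$ and $\mu_1\to\infty$, its postcondition fails with probability tending to $1$. By Theorem 1, QBHL derives no smaller bound.

With $\max$ in place of $\min$, the judgment is valid for $\varepsilon=\alpha$, because $p_j$ is uniform when $\mu_j=0$. It is therefore derivable. This is the classical intersection–union test [8].

### 8.3. Races Between Tests

Suppose that two threads write their results to the same variable:
$$C_{\rm race}\ \equiv\ y_1\sim N(\mu,1);\ y_2\sim N(\mu,1);\ \bigl(p:=f_A(y_1)\parallel p:=f_A(y_2)\bigr).$$
The worst scheduler lets the smaller $p$-value be written last. By Theorems 1 and 2, for a constant $\varepsilon$ the judgment
$$\{\mathtt{true}\}\ C_{\rm race}\ \{p\le\alpha\to\mu\ne0\}_\varepsilon$$
is derivable exactly when $\varepsilon\ge2\alpha-\alpha^2$.

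## 9. Discussion

### 9.1. Knowledge and Sampled Data

Some restriction on data under $\mathbf K$ is needed for error probabilities to exist. After $y\sim N(0,1)$, the formula $\mathbf K(\theta\ne y)$ would fail exactly when $y\in I$. Information sets are arbitrary, so this event need not be measurable.

In our model a sample never shrinks $I$. This is appropriate for families with a common support, such as the normal family. When supports differ, a parameter excluded by the data is rejected through a judgment with error bound $0$, and not through $\mathbf K$.

### 9.2. Scope of the Theorems

The judgments concern terminating runs, and we prove nothing about termination. The rule (Interleave) considers the threads jointly and is not compositional. As usual, completeness is relative to the validity of assertions. Finally, Theorems 3 and 4(b) concern assertion languages with integer quantifiers, and do not apply to languages that quantify over data.

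## 10. Conclusion

We extended belief Hoare logic to sampling, knowledge tests, interfering threads and error probabilities. We proved soundness and relative completeness over tame signatures, for assertions that keep sampled data outside $\mathbf K$. The original assertion language is too weak for completeness even over polynomial arithmetic, and admitting integer quantifiers under $\mathbf K$ repairs it over tame signatures. For primitives of finite Borel class, σ-continuity marks the limit of this repair in the sense of Theorem 4.

## Appendix A. Proofs for Technical Results

### A.1. Basic Results on the Semantics

The two lemmas of this subsection hold over every signature. For regular $G$, put $V_n(\checkmark,G)=G$. For $D\ne\checkmark$, put $V_0(D,G)=0$ and
$$V_{n+1}(D,G)(w)=\max\bigl\{T_cV_n(D',G)(w)\ \big|\ D\xrightarrow{b,c}D',\ w\models b\bigr\}.\tag{A.1}$$
The set on the right is finite and nonempty.

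**Lemma 1.** *The functions $V_n(D,G)$ are regular and increase to $V(D,G)$. Moreover, $V(D,G)$ is regular, is monotone in $G$, and satisfies (A.1) with the indices removed.*

*Proof.* By (P) and Fubini's theorem, $T_c$ preserves regularity. Guards have regular indicators, so each $V_n(D,G)$ is regular.

We claim that $V_n(D,G)(w)$ is the greatest expected payoff when only runs ending within $n$ steps are counted. The upper bound follows by induction on $n$, since fixing the first seed of a scheduler leaves a scheduler for the next configuration. The bound is attained by always taking the first transition that achieves the maximum in (A.1) for the number of steps remaining. This scheduler is Borel, because along a fixed sequence of transitions $s$ is fixed and $d$ is Borel in the seeds.

Hence $V_n$ increases with $n$. Monotone convergence and an exchange of the suprema over $n$ and $\rho$ give $V=\sup_nV_n$. Increasing limits commute with $T_c$ and with finite maxima, which gives the equation for $V$. Monotonicity in $G$ is immediate from the definition. ∎

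**Lemma 2.** *For regular $G$,*
$$V_n(C;D,\,G)\le V(C,V_n(D,G))\qquad\text{and}\qquad V(C;D,\,G)=V(C,V(D,G)).$$

*Proof.* We prove the inequality by induction on $n$, for all $C$ including $\checkmark$. It is immediate if $C=\checkmark$ or $n=0$. Otherwise, taking maxima over the enabled transitions $C\xrightarrow{b,c}C'$,
$$V_{n+1}(C;D,\,G)=\max T_cV_n(C';D,\,G)\le\max T_cV(C',V_n(D,G))=V(C,V_n(D,G)).$$
The last term is at most $V(C,V_{n+1}(D,G))$.

Next put $H=V(D,G)$. We show $V_n(C,H)\le V(C;D,\,G)$ by induction, with the same base cases. The step is
$$V_{n+1}(C,H)=\max T_cV_n(C',H)\le\max T_cV(C';D,\,G)=V(C;D,\,G).$$
Taking suprema over $n$ in the two inequalities gives the equality. ∎

### A.2. Proof for Expressiveness

Fix a tame signature. The first lemma shows that a single formula describes compositions of every length. Substituting (T1) into itself would instead add quantifiers at each step.

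**Lemma 3.** *Let $f_1,\dots,f_m:X\to X$ be tame. For a word $\pi=a_0\cdots a_{n-1}$ over $\{1,\dots,m\}$, let $f_\pi=f_{a_{n-1}}\circ\dots\circ f_{a_0}$. Then $f_\pi(v)\in B_j$ is an arithmetical relation of $(v,\pi,j)$.*

*Proof.* Let $\Theta_a(M,j)$ be the formula given by (T1) for $f_a$, where $M$ stands for the name of the argument. Let $E^a_k$ be the operators given by (T2). For a sequence $\bar k=k_0\cdots k_{n-1}$, define
$$M_0=\mathrm{nm}(v),\qquad M_{t+1}=E^{a_t}_{k_t}[M_t].$$

Operators are monotone, and each element of an output depends on a finite part of the input. Hence $j\in M_t$ holds exactly when there are finite sets $S_0,\dots,S_t$ such that
$$S_0\subseteq\mathrm{nm}(v),\qquad S_{l+1}\subseteq E^{a_l}_{k_l}[S_l]\ \ (l<t),\qquad j\in S_t.$$
This is one arithmetical relation of $(v,\pi,\bar k,t,j)$.

Call $\bar k$ *correct* if
$$\forall t<n\ \forall j\ \bigl(j\in M_{t+1}\leftrightarrow\Theta_{a_t}(M_t,j)\bigr).$$
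Correctness is arithmetical: substitute the preceding definition of $M_t$ into the finitely many formulas $\Theta_a$.

If $\bar k$ is correct, induction on $t$ shows that $M_t$ is the name of the value reached after $t$ steps. Conversely, a correct $\bar k$ exists, since we may choose $k_t$ by (T2) for that value. Therefore $f_\pi(v)\in B_j$ if and only if $j\in M_n$ for some correct $\bar k$. ∎

Call a relation $R(w,\omega,\bar n)$ *seed-definable* if it is given by a formula of arithmetic with predicates for the bits of $\omega$ and for finitely many sets $M_l(w)\subseteq\mathbb N$, where each relation $j\in M_l(w)$ is definable. These relations are closed under connectives and integer quantifiers. If the bits of $\omega$ do not occur, the relation is definable, by substituting the defining assertions for the predicates.

Fix a finite set of commands. For a word $\pi=c_0\cdots c_{n-1}$ over this set, let $w^{\pi,\omega}$ be the result of executing $\pi$ from $w$ with the seeds $\omega_0,\dots,\omega_{n-1}$.

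**Lemma 4.** *For every assertion $\varphi(\bar\imath)$, the relation $w^{\pi,\omega}\models\varphi(\bar\imath)$ of $(w,\omega,\pi,\bar\imath)$ is seed-definable.*

*Proof.* First let $\chi$ contain no data variable. By (P), the plain part $s^\pi$ of $w^{\pi,\omega}$ depends only on $s$ and $\pi$. We construct an assertion $\chi^*(\pi,\bar\imath)$, without data variables, such that
$$w\models\chi^*(\pi,\bar\imath)\iff w^{\pi,\omega}\models\chi(\bar\imath).$$

Commands act on $(\theta,s)$ by tame maps. By Lemma 3, the name of $(\theta,s^\pi)$ is arithmetical in $\pi$ and $\mathrm{nm}(\theta,s)$. Both $Z$ and $\mathrm{nm}(\theta,s)$ are definable without data variables. Since atomic formulas are arithmetical, this gives $\chi^*$ for atomic $\chi$.

We let the translation commute with connectives and quantifiers, and put $(\mathbf K\chi)^*=\mathbf K(\chi^*)$. The last clause is correct because execution preserves $I$ and $\theta$, and $s^\pi$ does not depend on $\theta$. This is the step that places quantifiers under $\mathbf K$.

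An arbitrary $\varphi$ is built by connectives and quantifiers from atoms and from formulas $\mathbf K\chi$. The latter contain no data variable and have just been treated. For the atoms, write $x=(\theta,s,d)$ and apply Lemma 3 to the tame maps
$$(x,\omega)\mapsto\bigl(c(x,\omega_0),(\omega_1,\omega_2,\dots)\bigr).$$
The name of the memory of $w^{\pi,\omega}$ is then arithmetical in $\pi$, $\mathrm{nm}(x)$ and the bits of $\omega$. Since $Z$ and $\mathrm{nm}(x)$ are definable, each atom gives a seed-definable relation. ∎

The next lemma is a relativized form of a classical fact [14].

**Lemma 5.** *If $R$ is seed-definable, then $\lambda\{\omega\mid R(w,\omega,\bar n)\}>q$ is a definable relation of $w$, $\bar n$ and the rational $q$.*

*Proof.* Call a real-valued function $m(w,\bar n)$ definable if the relation $m>q$ is. Such functions are closed under suprema over an integer argument. They are also closed under $m\mapsto1-m$, because $1-m>q$ holds exactly when $m\le q'$ for some rational $q'<1-q$.

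We argue by induction on $k$ for the $\Sigma_k$ and $\Pi_k$ formulas in the given set predicates. A formula with only bounded quantifiers inspects the bits of $\omega$ below a bound computable from $\bar n$. Its measure is a rational computable from $\bar n$ and the sets $M_l(w)$, and so is definable.

Suppose $R$ is $\exists j\,R'$ with $R'$ in $\Pi_k$. By continuity of measure,
$$\lambda(R)=\sup_{n'}\lambda(\exists j\le n'\ R').$$
Over the standard integers, $\Pi_k$ is closed under bounded quantification, so the induction hypothesis applies with $n'$ as an extra argument. The case of $\Pi_{k+1}$ follows by complementation. ∎

*Proof of Proposition 1.* A *simple scheduler* consists of a horizon $n$ and maps $\rho_0,\dots,\rho_{n-1}$, each depending on finitely many bits of the seeds. Runs that have not ended after $n$ steps receive payoff $0$. A simple scheduler is a finite table and is coded by an integer. We claim that
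$$V(C,G)(w)=\sup_{\rho\text{ simple}}\int Y^\rho(w,\omega)\,d\lambda(\omega).\tag{A.2}$$

The inequality $\ge$ holds because payoffs are nonnegative. For the converse, fix $w$, a scheduler $\rho$ and $\delta>0$. Choose $n\ge1$ such that ignoring the runs longer than $n$ loses at most $\delta$ in expectation.

Each $\rho_t$ is a Borel map into a finite set, and clopen sets approximate Borel sets in measure. So $\rho_t$ agrees, outside a set of measure at most $\delta/n$, with a map depending on finitely many bits. Outside a set of measure at most $\delta$, the resulting simple scheduler selects the same first $n$ transitions as $\rho$. Its expected payoff is thus at least that of $\rho$ minus $2\delta$. This proves (A.2).

For a simple $\rho$ and a rational $q\ge0$, the inequality $Y^\rho(w,\omega)>q$ holds exactly when, for some $l$ at most the horizon:

1. the first $l$ transitions that $\rho$ selects on $\omega$ form a path from $C$ to $\checkmark$, with labels $(b_0,c_0),\dots,(b_{l-1},c_{l-1})$;
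2. $w^{c_0\cdots c_{t-1},\omega}\models b_t$ for every $t<l$;
3. $G(w^{c_0\cdots c_{l-1},\omega})>q$.

The first condition is computable from $\rho$ and $\omega$. The other two are seed-definable by Lemma 4, since $C$ has finitely many guards. Hence $Y^\rho(w,\omega)>q$ is seed-definable, with $\rho$ and $q$ as integer arguments.

Let $0.u$ be the real with binary expansion $u$. Then
$$\int Y^\rho(w,\omega)\,d\lambda(\omega)=\lambda\bigl\{(u,\omega)\ \big|\ \exists q\in\mathbb Q\ \ 0.u<q<Y^\rho(w,\omega)\bigr\}.$$
Regard $(u,\omega)$ as a single seed sequence. By Lemma 5, the relation $\int Y^\rho\,d\lambda>q$ is definable. By (A.2), quantifying existentially over $\rho$ defines $V(C,G)>q$. Each step above is an effective operation on formulas. ∎

### A.3. Proof for Soundness

*Proof of Theorem 1.* We use induction on derivations.

*Axioms.* (Skip) and (Sample) are immediate. For (UpdVar), induction on $\varphi$ shows that $\varphi[v\mapsto e]$ holds before the assignment exactly when $\varphi$ holds after it. The case of $\mathbf K$ uses the fact that $e$ has the same value for all $\theta\in I$. The restriction on assignments to plain variables ensures that $\varphi[v\mapsto e]$ is an assertion. Hence $T_{v:=e}G=G[v\mapsto e]$. The same argument applies to (Hist).

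*(Conseq), (Seq) and (If).* These follow from monotonicity, Lemma 2 and the equation in Lemma 1.

*(Loop).* Let $L\equiv\mathtt{loop}\ b\ \mathtt{do}\ C$ and $G=F|\neg b$. We show $V_n(L,G)\le F$ by induction on $n$, the case $n=0$ being trivial. Where $b$ fails, $V_{n+1}(L,G)=G=F$. Where $b$ holds, Lemma 2 and the premise give
$$V_{n+1}(L,G)=V_n(C;L,\,G)\le V(C,V_n(L,G))\le V(C,F)\le F.$$

*(Interleave).* We show $V_n(D,F_\checkmark)\le F_D$ for all $D\in\mathrm{Res}(C_1\parallel C_2)$ by induction on $n$. This is clear if $n=0$ or $D=\checkmark$. For a transition $D\xrightarrow{b,c}D'$ and a world $w\models b$, the induction hypothesis and the premise give
$$T_cV_n(D',F_\checkmark)(w)\le T_cF_{D'}(w)\le F_D(w).$$
Now apply (A.1).

Tameness was needed only to formulate (Sample). ∎

### A.4. Proof for Relative Completeness

*Proof of Theorem 2.* By (Conseq), it suffices to derive $\{V(C,G)\}\,C\,\{G\}$ for every risk $G$. We use induction on $C$. All functions of the form $V(\cdot,\cdot)$ below are risks by Proposition 1.

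- *$C$ is a command.* The precondition of its axiom equals $V(C,G)$, so we apply the axiom and (Conseq).
- *$C\equiv C_1;C_2$.* Apply the induction hypothesis to $(C_2,G)$ and to $(C_1,V(C_2,G))$. Then use (Seq), Lemma 2 and (Conseq).
- *$C\equiv\mathtt{if}\ b\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2$.* Let $F=V(C,G)$. Lemma 1 gives $V(C_1,G)\le F|b$ and $V(C_2,G)\le F|\neg b$. Apply the induction hypothesis, (Conseq) and (If).
- *$C\equiv\mathtt{loop}\ b\ \mathtt{do}\ C'$.* Let $F=V(C,G)$. By Lemmas 1 and 2, $F=V(C',F)$ where $b$ holds, and $F=G$ elsewhere. Thus $V(C',F)\le F|b$ and $G\le F|\neg b$. The induction hypothesis and (Conseq) give $\{F|b\}\,C'\,\{F\}$. Apply (Loop) and (Conseq).
- *$C\equiv C_1\parallel C_2$.* Put $F_D=V(D,G)$ for $D\in\mathrm{Res}(C)$. For each transition $D\xrightarrow{b,c}D'$, Lemma 1 gives $T_cF_{D'}\le F_D|b$. So every premise of (Interleave) follows from an axiom and (Conseq). ∎

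*Proof of Corollary 1.* Declare all observable variables plain. Without sampling, $V(C,[\neg\varphi])$ takes only the values $0$ and $1$. By Proposition 1, it equals $[\neg\psi]$ for some assertion $\psi$. Hence every risk in the preceding proof can be chosen in this form.

Now $[\neg\psi]|b=[\neg(\psi\wedge b)]$, and $[\neg\psi']\le[\neg\psi]$ means that $\psi\to\psi'$ is valid. The axioms and sequential rules therefore become those of BHL.

In the language of [13], neither thread writes a variable used by the other, apart from counters that are only incremented. Steps of different threads thus commute, and $V(C_1\parallel C_2,G)=V(C_1;C_2,\,G)$. In the parallel case we derive the triple for $C_1;C_2$ and apply BHL's rule (Par), which replaces sequential by parallel composition. ∎

### A.5. Proof for the Incompleteness of the Original Language

We use the following observation in both logics. A derivation about $C_1;C_2$ must end with (Seq), followed by zero or more uses of (Conseq). It therefore supplies an intermediate assertion or risk for which the two component judgments are derivable.

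*Proof of Theorem 3.* Take observable real variables $a,x,z$ and integer variables $n,i$. Define
$$\begin{aligned}
Q&\equiv z:=1;\ i:=0;\ \mathtt{loop}\ i<n\ \mathtt{do}\ (z:=z\cdot a;\ i:=i+1),\\
C_1&\equiv Q;\ x:=x+z;\ z:=0;\ i:=0,\\
C_2&\equiv Q;\ x:=x-z,
\end{aligned}$$
and let $C$ be the sequential composition of $C_1$ and $C_2$. It terminates, restores $x$, and leaves the information set unchanged. So the triple is valid.

Suppose that it has a derivation as described in the theorem. By the soundness of BHL, there is an assertion $\chi$, with no quantifier under $\mathbf K$, such that both
$$\{\mathbf K(\theta\ne x)\}\ C_1\ \{\chi\}\qquad\text{and}\qquad\{\chi\}\ C_2\ \{\mathbf K(\theta\ne x)\}$$
are valid.

Fix the values of all variables other than $\theta,a,x,z,n,i$, giving the real ones and the counters the value $0$. Consider the real terms that contain no real variable. Their values, as the integer and logical variables vary, generate a countable field $\mathbb F$. Choose the value of $a$ transcendental over $\mathbb F$. Let $m_n$ be the observable memory with this $a$, the given $n$, and $x=z=0$, $i=0$.

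By the assumption on the signature, there is a number $\ell$, depending only on $\chi$, with the following property. At $m_n$, for any values of the logical variables, each atom of $\chi$ either is independent of $\theta$ or has the form
$$p(\theta,a)>0\qquad\text{or}\qquad p(\theta,a)=0,$$
where $p\in\mathbb F[X,Y]$ has degree at most $\ell$. Fix $n>\ell$, and put
$$t=-a^n,\qquad I_1=\mathbb R\setminus\{t\},\qquad I_2=\mathbb R.$$

*The assertion $\chi$ must distinguish $I_1$ from $I_2$.* The world $(I_1,0,m_n[x\mapsto t])$ satisfies $\mathbf K(\theta\ne x)$, and $C_1$ takes it to $(I_1,0,m_n)$. Hence $(I_1,0,m_n)\models\chi$. From $(I_2,0,m_n)$, the program $C_2$ ends with $x=t\in I_2$, so its postcondition fails. Hence $(I_2,0,m_n)\not\models\chi$.

*It cannot do so.* Suppose $p(t,a)=0$ for a polynomial $p$ as above. By transcendence, $p(-Y^n,Y)$ is the zero polynomial. The exponents $nj+k$ with $0\le j,k\le\ell$ are distinct, so $p=0$. Consequently, the truth value of each atom is constant for $\theta$ in a neighborhood of $t$.

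We prove the following for each quantifier-free subformula $\xi$ of $\chi$ and all values of the logical variables:

1. for $\theta\ne t$, the formula $\xi$ has the same truth value at $(I_1,\theta,m_n)$ and $(I_2,\theta,m_n)$;
2. its truth value at $(I_2,\theta,m_n)$ is constant for $\theta$ in a neighborhood of $t$.

Both statements hold for atoms and are preserved by connectives. For $\mathbf K\xi$, statement 2 is trivial. By statement 2 for $\xi$, this formula holds at $(I_2,\theta,m_n)$ for all $\theta$ exactly when it holds there for all $\theta\ne t$. By statement 1 for $\xi$, the latter says that $\mathbf K\xi$ holds over $I_1$. This proves statement 1 for $\mathbf K\xi$.

Finally, $\chi$ is built from quantifier-free formulas by connectives and integer quantifiers, and these preserve statement 1. Thus $\chi$ has the same truth value at $(I_1,0,m_n)$ and $(I_2,0,m_n)$, a contradiction. ∎

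### A.6. Proof for the Dichotomy

*Proof of Theorem 4(a).* A subset of $X\times\mathbb N^m$ of finite class is obtained from a family of open sets, indexed by tuples of integers, by finitely many complementations and countable unions. Record which basic sets lie inside each of these open sets. Relative to this record, the given set is arithmetical. This applies to every predicate of $\Sigma$, and to the relation $f(v)\in B_j$ for every function or sampler $f$.

Write the domain of $f$ as $\bigcup_kA_k$, with $f$ continuous on each $A_k$, and put
$$E_k=\{(\{i\},j)\mid f(A_k\cap B_i)\subseteq B_j\}.$$
For $v\in A_k$, continuity on $A_k$ gives $E_k[\mathrm{nm}(v)]=\mathrm{nm}(f(v))$.

Let $Z$ encode all these records and sequences of operators, of which there are countably many. Relative to $Z$, the predicates are arithmetical, and (T1) and (T2) hold for all functions and samplers. Adding predicates for $Z$ and for $v\in B_i$ therefore yields a tame signature, to which Theorems 1 and 2 apply. ∎

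For part (b), let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$. The *Pawlikowski function* $P:\overline{\mathbb N}^{\mathbb N}\to\mathbb N^{\mathbb N}$ acts on each coordinate by $m\mapsto m+1$ and $\infty\mapsto0$. We use the following published result.

**Solecki's dichotomy [19, 21].** *Let $f:X\to Y$ be a Borel map between Polish spaces. If $f$ is not σ-continuous, there are topological embeddings $\iota:\overline{\mathbb N}^{\mathbb N}\to X$ and $\kappa:\mathbb N^{\mathbb N}\to Y$ such that $f\circ\iota=\kappa\circ P$.*

*Proof of Theorem 4(b).* Apply the dichotomy to a function $f$ of $\Sigma$ that is not σ-continuous. For $a\in2^{\mathbb N}$, put
$$\hat a(k)=\min\{m\mid a(\langle k,m\rangle)=1\},$$
where $\min\emptyset=\infty$. Define $\mathrm{enc}:2^{\mathbb N}\to X$, $\mathrm{dec}:Y\to2^{\mathbb N}$ and the integer-valued function $\mathrm{hd}$ by
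$$\mathrm{enc}(a)=\iota(\hat a),\qquad\mathrm{hd}(a)=a(0),$$
$$\mathrm{dec}(y)(k)=1\iff y\in\operatorname{ran}\kappa\ \text{ and }\ \kappa^{-1}(y)(k)=0.$$

The maps $\mathrm{enc}$ and $\mathrm{hd}$ are continuous. The range of $\kappa$ is a Polish subspace of $Y$, hence a $G_\delta$ set. Since $\mathrm{dec}$ is continuous on it and constant outside it, $\mathrm{dec}$ is σ-continuous and of finite class. Let $\Sigma'$ add these functions, with one component of $\mathrm{enc}$ for each argument of $f$.

The term $J(a)=\mathrm{dec}(f(\mathrm{enc}(a)))$ satisfies
$$J(a)(k)=1\iff\forall m\ \ a(\langle k,m\rangle)=0.\tag{A.3}$$
Put $U_n=\{a\mid J^n(a)(0)=1\}$.

*The sets $U_n$ have unbounded Borel rank.* Read $\boldsymbol\Pi^0_0$ as the class of clopen sets. We claim that for each sequence $(A_k)$ of $\boldsymbol\Pi^0_n$ subsets of $2^{\mathbb N}$, there is a continuous $h:2^{\mathbb N}\to2^{\mathbb N}$ with
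$$J^n(h(x))(k)=1\iff x\in A_k.$$

For $n=0$, let $h(x)(k)$ indicate whether $x\in A_k$. For $n+1$, write the complement of $A_k$ as $\bigcup_mA'_{\langle k,m\rangle}$ with each $A'_j$ in $\boldsymbol\Pi^0_n$. By (A.3), the map for $(A'_j)$ given by the induction hypothesis also works for $(A_k)$.

Thus every $\boldsymbol\Pi^0_n$ set is a continuous preimage of $U_n$. The Borel hierarchy on $2^{\mathbb N}$ is strict, so no class $\boldsymbol\Sigma^0_r$ with $r$ finite contains all the $U_n$.

*An underivable triple.* Take plain variables $a,z$ of sort $2^{\mathbb N}$ and plain integer variables $n,i,v$. Define
$$\begin{aligned}
C_2&\equiv z:=a;\ i:=0;\ \mathtt{loop}\ i<n\ \mathtt{do}\ (z:=J(z);\ i:=i+1),\\
C_1&\equiv C_2;\ v:=\mathrm{hd}(z);\ z:=a;\ i:=0.
\end{aligned}$$
The triple $\{\mathtt{true}\}\ C_1;C_2\ \{v=\mathrm{hd}(z)\}_0$ is valid, because the program computes the same bit twice.

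Suppose that it is derivable over a signature of finite class containing $\Sigma'$. By the observation in Appendix A.5 and Theorem 1, there is a risk $H$ such that
$$\{0\}\ C_1\ \{H\}\qquad\text{and}\qquad\{H\}\ C_2\ \{[v\ne\mathrm{hd}(z)]\}$$
are valid.

Fix a singleton information set and the values of all other variables. For $a\in2^{\mathbb N}$ and $n\ge0$, let $w_{a,n}$ be the world with these values of $a$ and $n$, and with $z=a$, $i=0$, $v=1$. If $a\in U_n$, then $C_1$ takes $w_{a,n}$ to itself, so $H(w_{a,n})=0$. If $a\notin U_n$, then $C_2$ ends with $v\ne\mathrm{hd}(z)$, so $H(w_{a,n})=1$. Hence
$$U_n=\{a\mid H(w_{a,n})\le\tfrac12\}.$$

Over a singleton information set, $\mathbf K\varphi$ is equivalent to $\varphi$. So $H\le\frac12$ is defined there by a formula with finitely many symbols of finite class and finitely many integer quantifiers. Finite class is preserved by composition, tupling, connectives and integer quantification. The formula therefore defines a $\boldsymbol\Sigma^0_r$ set of memories for some finite $r$.

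For each $n$, the memory of $w_{a,n}$ depends continuously on $a$. Thus every $U_n$ belongs to $\boldsymbol\Sigma^0_r$, a contradiction. ∎
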